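# How much of each batch does nonparametric change point localization need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padilla, Yu, Wang and Rinaldo (2019) consider $T$ batches of $n$ independent real observations, with distributional changes of Kolmogorov–Smirnov size at least $\kappa$ that are at least $\delta$ apart. When $n\kappa^2\delta\gtrsim\log(nT)$, they localize the changes with error of order $\log(nT)/(n\kappa^2)$. We determine how far this guarantee can be improved in its use of data. Each batch is reduced, separately and by the same rule, to $M$ of its order statistics and a label from an arbitrary finite set. For known $\kappa\le\min\{1/8,n^{-1/2}\}$, we show that in both the detection threshold and the minimax localization error, $n$ is replaced by
$$\min\Big\{n,\ \frac{Mn}{\log^2 n},\ \frac M\kappa\Big\}\quad\text{if }M\ge2,\qquad \min\Big\{\sqrt n,\ \frac1\kappa\Big\}\quad\text{if }M=1.$$
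The upper bounds carry a factor $\log(nT)$ and the lower bounds a factor $\log(T/\delta)$. Otherwise they agree up to absolute constants. When the two logarithms are comparable, the full-data rate survives if and only if $M\gtrsim\log^2n+n\kappa$, whereas equally spaced quantiles require $M\gtrsim n^{1/3}$.

## 1 Introduction

Many monitoring problems produce a whole sample at each time point, and the task is to find the times at which its distribution changes. Radiation monitoring is one example (Padilla, Athey, Reinhart and Scott, 2019). When the samples are large and the record is long, it is natural to store a few quantiles of each sample and discard the rest.

Distribution-free change point estimation was studied by Carlstein (1988) and Dümbgen (1991) for one change, and by Zou et al. (2014) and Anastasiou and Fryzlewicz (2025), among others, for several. Padilla, Yu, Wang and Rinaldo (2019), henceforth PYWR, treated batched data with changes measured in the Kolmogorov–Smirnov (KS) distance. They identified $\kappa\sqrt{\delta n}$ as the signal-to-noise ratio and proved upper and lower bounds that agree up to logarithmic factors; see also Yu (2020). For Gaussian mean changes, the logarithmic factors were determined by Verzelen et al. (2023).

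There is thus little left to gain in the rates of PYWR. Their procedure, however, uses all $nT$ observations. In this paper we find how many observations per batch the same rates require, and what can be achieved with fewer.

### Problem formulation

Throughout, $n,T\ge2$, $1\le M\le n$ and $\delta\ge1$ are integers, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the supremum norm. Outside asymptotic statements, the constants $c$, $C$ and those implicit in $\lesssim$ are absolute.

**Assumption 1 (Model).** The variables $Y_{t,i}\sim F_t$, $t\in[T]$, $i\in[n]$, are independent, and the $F_t$ are arbitrary distribution functions on $\mathbb R$. There are $K\ge0$ and integers $0=\eta_0<\dots<\eta_{K+1}=T$ such that $F_t$ is constant on each $(\eta_k,\eta_{k+1}]$, and
$$\eta_{k+1}-\eta_k\ge\delta\quad(0\le k\le K),\qquad \|F_{\eta_k+1}-F_{\eta_k}\|\ge\kappa\quad(1\le k\le K).$$

This is the model of PYWR with equal batch sizes. We write $\mathcal P$ for the class of joint laws satisfying it.

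**Definition 1 (Retention rule).** A *rule of size $M$* consists of a finite set $\mathcal L$ of labels, a set of ranks $R(\lambda)\subset[n]$ with $|R(\lambda)|\le M$ for each label, and a Markov kernel $Q$ from sorted batches to $\mathcal L$. Independently for each $t$, the kernel draws a label $\lambda_t$ from batch $t$. The *summary* of that batch is
$$\big(\lambda_t,\ (Y_{t,(r)})_{r\in R(\lambda_t)}\big).$$
A rule is *blind* if $Q$ does not depend on the batch. It is *spread* if distinct elements of each $R(\lambda)$ differ by at least $n/(4M)$.

Estimators may be randomized, but they see only the summaries. A rule may inspect the whole batch before choosing ranks. Its label may hold, for example, a histogram with any finite number of fixed bins. Equally spaced quantiles form a spread rule.

### Summary of results

Define the *effective batch size*
$$n_*=n_*(\kappa)=\begin{cases}\min\{n,\ Mn/\log^2n,\ M/\kappa\},&M\ge2,\\ \min\{\sqrt n,\ 1/\kappa\},&M=1.\end{cases}\tag{1}$$
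For this summary, let $T\ge4\delta$ and $\kappa\le\min\{1/8,n^{-1/2}\}$.

- Given $\kappa$, we construct a rule and an estimator that find all change points with error $O\{\log(nT)/(n_*\kappa^2)\}$ when $n_*\kappa^2\delta\ge C\log(nT)$ (Theorem 1).
- No rule allows reliable estimation of $K$ when $n_*\kappa^2\delta\le c\log(T/\delta)$. None allows a localization error of smaller order than $\min\{\delta,\log(T/\delta)/(n_*\kappa^2)\}$ (Theorem 3).
- For spread rules, the same lower bounds hold with $n_*$ replaced by $\min\{n,M^{3/2}n^{1/2},M/\kappa\}$.

For $\kappa\le1/n$, then, one retained order statistic is worth $\sqrt n$ raw observations, two are worth $n/\log^2n$, and order $\log^2n$ are worth the whole batch. These comparisons hold up to constants when $\log(nT)\asymp\log(T/\delta)$.

### Outline

Section 2 describes the procedure. Section 3 states the results and compares them with earlier work. The appendices contain the proofs.

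## 2 Methodology

The rule stores pairs of order statistics whose rank gaps range over all dyadic scales. Put
$$p=\max\{1,\lfloor M/2\rfloor\},\quad J=\lceil\log_2(n-1)\rceil,\quad G_j=\min\{2^j,n-1\},\quad w_j=\frac{G_j}{n-1}$$
for $0\le j\le J$. For $a>0$, let $j(a)$ be the least $j$ with $w_j\ge\min\{1,2000a\}$. Given a target accuracy $\varepsilon$, let $\pi$ be the probability vector with
$$\pi_j\propto (J+1)^{-1}+2^{-|j-j(\varepsilon)|/2}.$$
The normalizing constant is at most $7$. We also write $\mathcal R(\varepsilon)=1/\{n_*(\varepsilon)\varepsilon^2\}$.

**Algorithm 1 (Retention).**

1. If $M=1$, keep $Y_{(r)}$ for $r$ uniform on $[n]$.
2. If $M\ge2$, do the following $p$ times independently. Draw $j\sim\pi$, $g$ uniform on $[G_j]$, and $r$ uniform on $[n]$. Keep $Y_{(r)}$ and $Y_{(r')}$, where $r'\in[n]$ and $r'\equiv r+g\pmod n$.
3. Record these draws in the label. For each retained value, also record how many observations in the batch are below it and how many equal it.

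We call the $p$ observations $Y_{(r)}$ the *anchors*.

Ties are handled by the usual randomization. Attach an independent uniform $\xi$ to every observation, and order the pairs $X=(Y,\xi)\in\mathcal X=\mathbb R\times[0,1]$ lexicographically. Within a group of tied values, the sorted $\xi$'s are uniform order statistics. The counts in the label therefore let the estimator simulate the retained $X_{(r)}$ with the correct joint law, which it does once per batch.

The law of $X$ has no atoms. Its distribution function is $F(y-)+\xi\{F(y)-F(y-)\}$, which we again call $F$. Then $F(X)$ is uniform and KS distances are unchanged. The estimator works on $\mathcal X$.

Its main ingredient is a statistic that corrects a pilot estimate of $F$. Identify $[0,1)$ with the circle $\mathbb R/\mathbb Z$, let $*$ denote circular convolution, and set
$$\mu_j(x)=w_j^{-1}\,\mathbb P\{\mathrm{Bin}(n-2,x)<G_j\},\qquad 0\le x<1.$$

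**Definition 2 (Correction statistic).** Let $\tilde F:\mathcal X\to[0,1]$ be a step function, $z\in\mathcal X$, $a>0$ and $\tilde u=\tilde F(z)$.

For $M\ge2$, put $i=j(a)$, $\nu=w_i^{-1}\mathbf 1_{[0,w_i)}$, and
$$\varphi=\mathbf 1_{[0,\tilde u]}*\nu,\qquad \psi_i=\varphi'=\nu-\nu(\cdot-\tilde u),\qquad \psi_{j+1}=\psi_j*\mu_j\quad(i\le j\le J).$$
For a pair with draws $(j,g,r)$, write $X=X_{(r)}$ and $X'=X_{(r')}$, and set
$$\Delta=\tilde F(X')-\tilde F(X)-\frac{r'-r}{n},$$
$$A=\mathbf 1\{X\le z\}-\varphi(\tilde F(X)),\qquad B=\frac{\mathbf 1\{j\ge i\}}{\pi_j}\,\psi_j(\tilde F(X))\,\Delta.$$
Let $S(z;\tilde F,a)$ be the average of $\tilde u+A-B$ over the $p$ pairs in a summary.

For $M=1$, put $\chi_r(v)=\min\{1,(nv-r+1)_+\}$ and
$$S(z;\tilde F,a)=\tilde u+\mathbf 1\{X_{(r)}\le z\}-\chi_r(\tilde u).$$

This is a one-step correction in the tradition of Le Cam. We iterate it, using medians of means. Below, $C_1$ and $C_2$ are sufficiently large absolute constants.

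**Algorithm 2 (Distribution estimate).** The inputs are $\varepsilon,\beta\in(0,1/2]$ and a list of summaries. Each step and each iteration uses fresh summaries. Let $b$ be the least odd integer above $C_1\log\{n/(\varepsilon\beta)\}$. Let $m\ge0$ be the least integer with $2^m\varepsilon\ge8(n^{-1/2}+p^{-1})$.

1. Let $\mathcal Z$ be the set of anchors in $b\lceil1/(p\varepsilon)\rceil$ summaries. A function on $\mathcal Z$ is extended to $x\in\mathcal X$ by its value at the largest grid point not exceeding $x$, or by $0$ if there is none.
2. For $z\in\mathcal Z$, let $\tilde F_m(z)$ be the median, over $b$ summaries, of
$$S_0(z)=\max\big(\{0\}\cup\{r/n:\ X_{(r)}\text{ is an anchor},\ X_{(r)}\le z\}\big).$$
3. For $k=m,\dots,1$, take $b$ groups of $\lceil C_2\mathcal R(\varepsilon)2^{-k/2}\rceil$ summaries. For $z\in\mathcal Z$, let $\tilde F_{k-1}(z)$ be the median of the group means of $S(z;\tilde F_k,2^k\varepsilon)$, clipped to $[0,1]$.
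4. Output $\hat F=\tilde F_0$.

Change points are then found by a moving-window scan, as in Eichinger and Kirch (2018).

**Algorithm 3 (Scan).** The inputs are $\kappa$, a window length $\ell$, and the summaries from Algorithm 1 with $\varepsilon=\kappa/5$.

1. For each window $I$ of $\ell$ consecutive times, compute $\hat F_I$ by Algorithm 2 with $\beta=T^{-2}$.
2. Flag each $t\in[\ell,T-\ell]$ with $\|\hat F_{(t-\ell,t]}-\hat F_{(t,t+\ell]}\|>\kappa/2$.
3. In increasing order, output each flagged $t$ for which no time in $(t-2\ell,t)$ has been output.

## 3 Theory

### 3.1 Localization from summaries

**Theorem 1.** There is an absolute constant $C$ for which the following holds. Let $0<\kappa\le1$ and
$$\ell=\Big\lceil C\Big(1+\frac1{n_*\kappa^2}\Big)\log(nT)\Big\rceil .$$
If Assumption 1 holds with $\delta\ge4\ell$, then the output of Algorithm 3 satisfies
$$\mathbb P\Big\{\hat K=K\ \text{ and }\ \max_k|\hat\eta_k-\eta_k|<\ell\Big\}\ge1-T^{-1}.$$

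The theorem follows from a bound for estimating one distribution function.

**Proposition 2.** Let $\varepsilon,\beta\in(0,1/2]$. Suppose that Algorithm 1 with accuracy $\varepsilon$ is applied to independent batches from an arbitrary common distribution $F$. Then Algorithm 2 uses at most $C\{1+\mathcal R(\varepsilon)\}\log\{n/(\varepsilon\beta)\}$ summaries, and $\|\hat F-F\|\le\varepsilon$ with probability at least $1-\beta$.

Here is an informal explanation of (1). Two order statistics whose ranks differ by $nw$ measure the mass between them with variance about $w/n$. They fall near a given location with probability about $w$. One pair therefore gives information of order $n$ about the scale $w$, whatever $w$ is. There are $\log n$ scales, the $M/2$ pairs must be shared among them, and their variances add. This gives $\log^2n/(Mn)$. The term $M/\kappa$ arises because a change can be confined to a region of mass $O(\kappa)$, which some retained point must hit.

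The difficulty is that scales and locations are defined through the unknown $F$. Lemma 6 shows that a pilot with error $a$ identifies them well enough to produce an estimate with error $a/2$, without any smoothness.

### 3.2 Phase transition and minimax optimality

**Theorem 3.** There is an absolute constant $c>0$ for which the following holds. Let $T\ge4\delta$ and $0<\kappa\le1/8$, and suppose that $n\kappa^2\le1$ or $M\kappa\le1/32$. Put
$$\ell_0=\frac{c\log(T/\delta)}{n_*\kappa^2}.$$
Consider any rule of size $M$ and any estimator based on its summaries.

(i) If $\delta\le\ell_0$, then
$$\inf_{P\in\mathcal P}P\{\hat K=K\}\le\tfrac12+\tfrac12e^{-\sqrt{T/\delta}/16}.$$

(ii) For every integer $1\le\ell\le\min\{\delta,\ell_0\}$,
$$\inf_{P\in\mathcal P}P\Big\{\hat K=K\ \text{ and }\ \max_k|\hat\eta_k-\eta_k|<\ell/2\Big\}\le e^{-\sqrt{T/\delta}/32}.$$

If the rule is spread, both statements also hold with $n_*$ replaced by
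$$n_{\rm sp}=\min\{n,\ M^{3/2}n^{1/2},\ M/\kappa\}.$$

**Corollary 4.** Consider a sequence of problems with $\kappa\le\min\{1/8,n^{-1/2}\}$ and
$$T/\delta\to\infty,\qquad \log(nT)=O\{\log(T/\delta)\},\qquad n\kappa^2\delta/\log(nT)\to\infty .$$
There exist rules of size $M$ and estimators that achieve
$$\hat K=K,\qquad \max_k|\hat\eta_k-\eta_k|=O\Big\{\frac{\log(nT)}{n\kappa^2}\Big\},$$
with probability tending to one uniformly over $\mathcal P$, if and only if $M\gtrsim\log^2n+n\kappa$. For spread rules, $M\gtrsim n^{1/3}+n\kappa$ is necessary.

We add three remarks.

- For example, let $n\asymp T^{1/2}$, $\kappa=1/n$ and $\delta\asymp T^{3/4}$. Then order $\log^2n$ observations per batch are necessary and sufficient for the rate of PYWR. A grid of percentiles needs polynomially many.
- For blind rules, the hard distributions have densities in $[1/2,3/2]$ on $[0,1]$. For general rules, they are supported on a finite set of integers that depends on the rule and may be very large. This is where the absence of assumptions on $F_t$ matters: on a known finite support, the label could store the entire batch.
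- Theorem 3 concerns rules that process each batch on its own. It does not cover schemes that compare a new batch with values stored from earlier batches.

### 3.3 Comparisons

**Full-data procedures.** When $n\kappa^2\le1$ and $M\gtrsim\log^2n+n\kappa$, Theorem 1 gives the signal-to-noise condition and uniform error of Theorem 2 in PYWR, up to constants. It does not give their separate bounds in terms of the individual jump sizes. Taking $M=n$ in Theorem 3 shows that their logarithmic factor cannot be removed from the uniform error in the regime of Corollary 4. The use of independent blocks to obtain such a factor is standard; compare Verzelen et al. (2023). Our contribution is the dependence on $M$.

**Ranked set sampling.** The case $M=1$ corresponds to ranked set sampling with perfect ranking. There, a pointwise efficiency gain of order $\sqrt n$ follows from the variance formula of Stokes and Sager (1988), and Huang (1997) studies efficient estimation of $F$. Designs that measure several units per set are considered by Wang, Chen and Liu (2004). We know of no earlier result giving the increase from $\sqrt n$ to $n/\log^2n$ at $M=2$, or a lower bound over all retention rules.

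**Quantile summaries.** Huang, Wang, Yi and Liu (2011) also store sampled values with their local ranks. They approximate the pooled empirical distribution of $\ell$ arbitrary data sets to accuracy $\varepsilon$ using about $\sqrt\ell/\varepsilon$ values. At the statistical accuracy $\varepsilon\approx(n\ell)^{-1/2}$, this is about $\sqrt n$ values per batch. Proposition 2 exploits the common distribution of the batches and needs only order $\log^2n+n\varepsilon$.

**Streaming KS tests.** Lebeda and Tětek (2024) test identity to a known distribution in polylogarithmic space. Their observation that every dyadic scale has the same sample cost also underlies our design. Their algorithm places its bins using the known distribution, whereas our rule has no reference distribution to consult.

### 3.4 Choice of tuning parameter

The procedure uses $\kappa$ but not $\delta$. The rule depends on $\kappa$ only through $\pi$. For $M\ge2$ one can take $\pi$ uniform, so that data can be stored before $\kappa$ is chosen. The second sum in (5) below is then $O(\log n/a)$. Theorem 1 follows by the same proof, with $M/\kappa$ in (1) replaced by $M/(\kappa\log n)$. We have not optimized the constants or studied the procedure numerically.

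## Appendix A: Main proofs of Theorem 1 and Proposition 2

### A.1 Proof of Proposition 2

We use the following consequence of Hoeffding's inequality. If $b$ independent estimates each lie in an interval with probability at least $3/4$, their median lies there with probability at least $1-e^{-b/8}$.

**Step 1: the grid.** Partition $[0,1)$ into $\lceil8/\varepsilon\rceil$ intervals of equal length $s\in[\varepsilon/9,\varepsilon/8]$. Fix one, and let $W$ count the anchors $X$ of one batch for which $F(X)$ lies in it. Anchors are drawn from the batch with replacement, so
$$\mathbb EW=ps,\qquad \mathbb EW^2\le ps+p^2(s/n+s^2)\le2ps+(ps)^2.$$
Hence $\mathbb P(W>0)\ge ps/(2+ps)\gtrsim\min\{1,p\varepsilon\}$.

Except with probability $(9/\varepsilon)e^{-cb}$, the set $F(\mathcal Z)$ therefore meets every interval. On this event, extending an estimate from $\mathcal Z$ to $\mathcal X$ increases its uniform error by at most $2s\le\varepsilon/4$. Condition on such a grid.

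**Step 2: the pilot.** Let $\hat u$ be the empirical distribution function of a whole batch at $z$. Then $S_0(z)\le\hat u$. If $\hat u-S_0(z)>x$, every anchor avoids the ranks $n\hat u-\lfloor nx\rfloor,\dots,n\hat u$. Given the batch, this has probability at most $e^{-px}$. Thus
$$\mathbb E\{S_0(z)-F(z)\}^2\le\frac1{2n}+\frac4{p^2}\le4(n^{-1/2}+p^{-1})^2.$$
By Markov's inequality and the choice of $m$, we have $|S_0(z)-F(z)|\le2^{m-1}\varepsilon$ with probability at least $3/4$. It follows that $\|\tilde F_m-F\|\le2^m\varepsilon$, except with probability $|\mathcal Z|e^{-b/8}$.

**Step 3: refinement.** Condition on the earlier steps and suppose $\|\tilde F_k-F\|\le a=2^k\varepsilon$. By Lemma 6 and Chebyshev's inequality, for large $C_2$ each group mean is within $a/4$ of $F(z)$ with probability at least $3/4$. Hence
$$\|\tilde F_{k-1}-F\|\le a/4+\varepsilon/4\le a/2,$$
except with probability $|\mathcal Z|e^{-b/8}$.

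**Step 4: totals.** We have $|\mathcal Z|\le b(n+1/\varepsilon)$ and $m+1\le2^m\le32/\varepsilon$. For large $C_1$, the failure probabilities sum to at most $\beta$. Also
$$m\le2^m\lesssim1+\frac1{\sqrt n\,\varepsilon}+\frac1{M\varepsilon}\lesssim1+\mathcal R(\varepsilon).$$
The number of summaries used is at most
$$b\big\{\lceil1/(p\varepsilon)\rceil+1+m+3C_2\mathcal R(\varepsilon)\big\}\lesssim b\{1+\mathcal R(\varepsilon)\}.\qquad\square$$

### A.2 Proof of Theorem 1

We have $\mathcal R(\kappa/5)\le25\mathcal R(\kappa)$. For $C\ge1$, the inequality $\ell\le T$ gives $1/\kappa\le\sqrt{nT}$. Thus, for large $C$, each window holds enough summaries for Proposition 2. With probability at least $1-T^{-1}$, every window contained in one segment yields an estimate with error at most $\kappa/5$.

On this event, the scan statistic is at least $3\kappa/5$ at every change point. It is at most $2\kappa/5$ at times whose distance from all change points is at least $\ell$. The flagged times therefore form $K$ nonempty groups, the $k$th contained in $(\eta_k-\ell,\eta_k+\ell)$. Since $\delta\ge4\ell$, different groups are more than $2\ell$ apart. Algorithm 3 outputs exactly the first time in each group. $\square$

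## Appendix B: Auxiliary lemmas and proofs

The definitions give
$$w_j\le2w_{j-1},\qquad w_j\ge2^{j-i-1}w_i\ \ (j\ge i),\qquad w_{j(a)}\le4000a+2/n.\tag{2}$$

**Lemma 5.** Let $U_1,\dots,U_n$ be independent and uniform on the circle. Fix $g\in[n-1]$, and draw $r,r'$ as in Algorithm 1. Put $U=U_{(r)}$ and $D=(U_{(r')}-U_{(r)})\bmod1$. Then $U$ is uniform and independent of $D\sim\mathrm{Beta}(g,n-g)$. In particular, $\mathbb ED=g/n$ and $\operatorname{Var}D\le g/n^2$.

If instead $g$ is uniform on $[G_j]$, then $D$ has density $\mu_j$. This density is at most $1/w_j$ and has total variation at most $2/w_j$ on the circle. Moreover, $\mu_J\equiv1$.

*Proof.* Choosing a uniform rank is equivalent to choosing a uniform index. Given the chosen point, the clockwise distances to the other $n-1$ points are independent uniforms, and $D$ is the $g$th smallest. Its density is $(n-1)\mathbb P\{\mathrm{Bin}(n-2,x)=g-1\}$. Averaging over $g$ gives $\mu_j$, which is nonincreasing on $[0,1)$. $\square$

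**Lemma 6.** Let $a\ge\varepsilon$ and $z\in\mathcal X$. Let $\tilde F$ be a fixed $[0,1]$-valued step function with finitely many steps and $\|\tilde F-F\|\le a$. For one summary from $F$, the statistic $S=S(z;\tilde F,a)$ satisfies
$$|\mathbb ES-F(z)|\le a/8,\qquad \operatorname{Var}S\lesssim a^2\,\mathcal R(\varepsilon)\sqrt{\varepsilon/a}.$$

*Proof.* Write $u=F(z)$.

First let $M=1$, and let $\hat u$ be the empirical distribution function of the batch at $z$. Then $\mathbf 1\{X_{(r)}\le z\}=\chi_r(\hat u)$. The functions $\chi_r$ are nondecreasing, take values in $[0,1]$, and average to the identity on $[0,1]$. Hence $\mathbb ES=u$ and
$$\operatorname{Var}S\le\mathbb E|\hat u-\tilde u|\le n^{-1/2}+a,$$
which suffices.

Now let $M\ge2$. Since $a\ge\varepsilon$, the variance claim follows from
$$\operatorname{Var}S\lesssim\frac1n+\frac{\log^2n}{Mn}+\frac{a^2}{M\sqrt{a\varepsilon}}.\tag{3}$$
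If $w_i=1$, then $\tilde u+A-B=\mathbf 1\{X\le z\}$. In that case $S$ is unbiased with variance at most $1/n+w_i/p$, and (2) gives (3). We may therefore assume $w_i<1$. This implies $w_i\ge2000a$ and $w_{j(\varepsilon)}\ge2000\varepsilon$.

Let $U=F(X)$. For each fixed $x$, we have $\mathbf 1\{X\le x\}=\mathbf 1\{U\le F(x)\}$ almost surely. Since $\tilde F$ is a step function, it follows that almost surely
$$\tilde U:=\tilde F(X)=U+h(U)$$
for a fixed measurable $h$ with $|h|\le a$. Extend $h$ periodically. Whether or not the pair wraps around the circle,
$$\Delta=(D-g/n)+h(U+D)-h(U).$$

**Step 1: the weights.** Let $\mathrm V$ denote total variation on the circle. Lemma 5 and (2) give, for $i\le j\le J$,
$$\int|\psi_j|\le2,\qquad\|\psi_j\|\le4/w_j,\qquad \mathrm V(\psi_j)\le8/w_j.$$
Also $\psi_{J+1}=0$, because $\mu_J\equiv1$ and $\int\psi_J=0$.

Put $\omega_j(x)=\sup_{|s|\le a}|\psi_j(x+s)-\psi_j(x)|$. This is at most the variation of $\psi_j$ on $[x-a,x+a]$. By Fubini's theorem,
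$$\int\omega_j\le\frac{16a}{w_j},\qquad\text{and hence}\qquad \mathbb E\psi_j(\tilde U)^2\le\frac4{w_j}\Big(2+\frac{16a}{w_j}\Big)\le\frac9{w_j}.\tag{4}$$

**Step 2: the bias.** Since $\int\varphi=\tilde u$ and $\varphi'=\psi_i$,
$$\mathbb E\varphi(\tilde U)=\tilde u+\int\psi_ih+e_1,\qquad |e_1|\le a\int\omega_i\le\frac{16a^2}{w_i}.$$
Given $(j,g)$, the variable $D-g/n$ is centered and independent of $U$, so it contributes nothing to $\mathbb EB$. In the remaining part of $B$, replace $\psi_j(\tilde U)$ by $\psi_j(U)$. Given $j$, the variable $D$ has density $\mu_j$, so the resulting sum telescopes:
$$\mathbb EB=\sum_{j=i}^J\int(\psi_{j+1}-\psi_j)h+e_2=-\int\psi_ih+e_2.$$
By (2) and (4), the replacement error satisfies $|e_2|\le2a\sum_{j\ge i}\int\omega_j\le128a^2/w_i$. Therefore
$$|\mathbb ES-u|=|e_1+e_2|\le144a^2/w_i\le a/8.$$

**Step 3: variance from the choice of pairs.** Given the batch, the pairs are independent and identically distributed. Thus
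$$\operatorname{Var}S\le p^{-1}\mathbb E(A-B)^2+\operatorname{Var}\mathbb E(A-B\mid\text{batch}).$$
We have $|A|\le1$, and $A=0$ unless $U$ is within circular distance $w_i+2a$ of $\{0,u\}$. So $\mathbb EA^2\lesssim a+1/n$ by (2).

Next, $\mathbb E(\Delta^2\mid U,j)\le2w_j/n+8a^2$. By (4),
$$\mathbb EB^2\lesssim\frac1n\sum_{j\ge i}\frac1{\pi_j}+a^2\sum_{j\ge i}\frac1{\pi_jw_j}.\tag{5}$$
The first sum is at most $7(J+1)^2\lesssim\log^2n$. For $j\ge i\ge j(\varepsilon)$, (2) gives $\pi_j^{-1}\lesssim(w_j/w_{j(\varepsilon)})^{1/2}$. The second sum is therefore at most a constant times $(w_iw_{j(\varepsilon)})^{-1/2}\le(a\varepsilon)^{-1/2}$. As $p\ge M/3$, these contributions satisfy (3).

**Step 4: variance from the batch.** The variable $\mathbb E(A\mid\text{batch})$ is an average of $n$ independent variables in $[-1,1]$, so its variance is at most $1/n$.

For $B$, write $k^{+g}$ and $k^{-g}$ for the indices of the $g$th cyclic successor and predecessor of $U_k$. Then $\mathbb E(B\mid\text{batch})=\sum_{j\ge i}B_j$, where, with $G=G_j$,
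$$B_j=\frac1{nG}\sum_{k=1}^n\sum_{g=1}^Gq_{k,g},\qquad q_{k,g}=q(U_k,U_{k^{+g}}),$$
$$q(x,y)=\psi_j(x+h(x))\Big\{\big((y-x)\bmod1\big)+h(y)-h(x)-\frac{G+1}{2n}\Big\}.$$
Here $g/n$ has been replaced by its average over $[G]$, which leaves the sum unchanged. By Lemma 5, (4) and $a\le w_j$,
$$\mathbb Eq_{k,g}^2\lesssim w_j^{-1}(w_j^2+a^2)\lesssim w_j\qquad\text{for }g\le\min\{G+1,n-1\}.$$

Define $B_j^{(l)}$ by deleting $U_l$ and recomputing successors, with the same $q$, the same factor $1/(nG)$, and $g\le\min\{G,n-2\}$. Then
$$nG\,(B_j-B_j^{(l)})=\sum_{g=1}^G\big(q_{l,g}+q_{l^{-g},g}-q_{l^{-g},G+1}\big),$$
where the last term is absent if $G=n-1$.

Since $B_j^{(l)}$ does not depend on $U_l$, the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives $\operatorname{Var}B_j\le\sum_l\mathbb E(B_j-B_j^{(l)})^2$. Apply Cauchy–Schwarz to the at most $3G$ terms, and use that $l\mapsto l^{-g}$ is a bijection. This gives
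$$\operatorname{Var}B_j\lesssim\frac{3G\cdot3nG\,w_j}{n^2G^2}\lesssim\frac{w_j}n.$$
Finally, $\sum_j\sqrt{w_j}\lesssim1$, so Minkowski's inequality gives $\operatorname{Var}\sum_jB_j\lesssim1/n$. This proves (3). $\square$

## Appendix C: Proofs of Section 3.2

Call a Lipschitz function $H$ on $[0,1]$ *admissible* if $H(0)=H(1)=0$, $\|H\|\ge2\kappa$, and $f=H'$ satisfies $|f|\le1/2$. Then $F^H(x)=x+H(x)$ is a distribution function. For a given rule, let $P_0$ and $P_H$ be the laws of one summary under the uniform distribution and under $F^H$.

**Lemma 7.** Suppose that fixed ranks $r_1<\dots<r_m$ are retained, with values $X_1<\dots<X_m$. Set $r_0=0$, $r_{m+1}=n+1$, $X_0=0$ and $X_{m+1}=1$. Put $g_k=r_{k+1}-r_k$ and $D_k=X_{k+1}-X_k$. For admissible $H$,
$$\mathrm{KL}(P_0,P_H)\le\mathbb E_0\Big[\sum_{k=1}^mf(X_k)^2+\sum_{k=0}^m\frac{g_k-1}{D_k^2}\{H(X_{k+1})-H(X_k)\}^2\Big].\tag{6}$$
Moreover,
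$$\mathbb E_0\frac{g_k-1}{D_k}\le n,\qquad\text{and}\qquad \mathbb E_0\frac{g_k-1}{D_k^2}\le\frac{2n^2}{g_k}\ \text{ if }g_k\ge4.\tag{7}$$

*Proof.* Let $\bar f_k=\{H(X_{k+1})-H(X_k)\}/D_k$. The joint density of order statistics gives
$$\frac{dP_H}{dP_0}=\prod_{k=1}^m\{1+f(X_k)\}\prod_{k=0}^m(1+\bar f_k)^{g_k-1}.\tag{8}$$
Use $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. The quadratic terms give (6). Under $P_0$, given the retained values, the discarded observations are uniform within their gaps. The linear terms therefore have total expectation $-n\int f=0$. Finally, (7) follows from $D_k\sim\mathrm{Beta}(g_k,n+1-g_k)$. $\square$

**Lemma 8.** Under the conditions on $\kappa$ in Theorem 3, for every blind rule of size $M$ there is an admissible $H$ such that, for all $\ell\ge1$,
$$1-d_{\rm TV}(P_0^{\otimes\ell},P_H^{\otimes\ell})\ge\tfrac12e^{-C\ell I}\tag{9}$$
with $I=n_*\kappa^2$. For a blind spread rule, the same holds with $I=n_{\rm sp}\kappa^2$.

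*Proof.* We establish (9) for four values of $I$. Recall that $1-d_{\rm TV}(P,P')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6). So $\mathrm{KL}(P_0,P_H)\lesssim I$ suffices. For a blind rule, this divergence is the average over labels of the divergences in Lemma 7. We use the tents
$$H_{\theta,w}(x)=2\kappa(1-|x-\theta|/w)_+.$$

**Case (a): $I=n\kappa^2$.** Take $H_{1/2,1/2}$. Then $|f|=4\kappa\le1/2$, and (6) is at most $16n\kappa^2$.

**Case (b): $I=M\kappa$.** If $M\kappa>1/32$, then $n\kappa^2\le1<32M\kappa$ and (a) applies.

Otherwise, $[0,1]$ contains at least $1/(16\kappa)$ disjoint open intervals of length $8\kappa$. One of them contains a retained point with $P_0$-probability at most $16M\kappa\le1/2$. Take the tent with $w=4\kappa$ on that interval. If no retained point falls there, the ratio (8) equals one. The left side of (9) is therefore at least $(1-16M\kappa)^\ell\ge e^{-32\ell M\kappa}$.

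**Case (c): $I=Mn\kappa^2/L^2$, where $L=\log n$.** If $\kappa>L^2/n$, then $I>M\kappa$ and (b) applies. If $32L>\sqrt n$, then $n$ is bounded and (a) applies.

Otherwise we use a truncated logarithm, the classical example showing that half a derivative in $L^2$ does not control the supremum norm. Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$, and put
$$\alpha=8\kappa/L,\qquad \zeta(x)=-\alpha\log\max\{2\langle x\rangle,n^{-1/2}\},\qquad H_\theta(x)=\zeta(x-\theta)-\zeta(-\theta).$$
The oscillation of $\zeta$ is $4\kappa$, and $|\zeta'|\le2\alpha\sqrt n\le16L/\sqrt n\le1/2$. Hence every $H_\theta$ is admissible.

We have $\int_0^1(\zeta')^2\le4\alpha^2\sqrt n$. For $d>0$,
$$|\zeta(x+d)-\zeta(x)|\le\alpha\log\Big(1+\frac d{\min\{\langle x\rangle,\langle x+d\rangle\}}\Big),$$
and so
$$\int_0^1\{\zeta(x+d)-\zeta(x)\}^2dx\le4\alpha^2d\int_0^\infty\log^2(1+1/y)\,dy\lesssim\alpha^2d.$$
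Average (6) over $\theta$ uniform on $[0,1]$. By (7), for every set of at most $M$ ranks the result is at most a constant times
$$M\alpha^2\sqrt n+\alpha^2\sum_k\mathbb E_0\frac{g_k-1}{D_k}\lesssim Mn\alpha^2\lesssim I.$$
Now average over labels, and choose $\theta$ with divergence at most its mean.

**Case (d): $I=M^{3/2}n^{1/2}\kappa^2$, for spread rules.** If $M>n/16$, then (a) applies. If $\kappa>(Mn)^{-1/2}/32$, then (b) applies.

Otherwise take $H_{\theta,w}$ with $w=(Mn)^{-1/2}/8$ and $\theta$ uniform on $[3/8,5/8]$. These tents are admissible and vanish outside $[1/4,3/4]$. For each $x$,
$$\mathbb E_\theta f(x)^2\le32\kappa^2/w,\qquad \mathbb E_\theta H(x)^2\le32\kappa^2w.$$
The two outer gaps contribute at most $16n\{H(X_1)^2+H(X_m)^2\}$ inside the expectation in (6). Each inner gap has $g_k\ge n/(4M)\ge4$, so $\mathbb E_0\{(g_k-1)/D_k^2\}\le8Mn$ by (7). The mean divergence is thus at most a constant times
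$$M\kappa^2/w+M^2n\kappa^2w\lesssim I,$$
and we choose $\theta$ as before.

Cases (a), (b) and (c) give $n_*\kappa^2$ for $M\ge2$. Cases (a), (b) and (d) give $n_{\rm sp}\kappa^2$ for spread rules. For $M=1$, every rule is spread and $n_{\rm sp}=n_*$. $\square$

### Proof of Theorem 3

**Step 1: blind rules.** Take $H$ and $C$ from Lemma 8, and let $c=1/(2C)$. For $\ell\le\ell_0$, the left side of (9) is at least $\rho=\frac12\sqrt{\delta/T}$. Put $N=\lfloor T/(4\delta)\rfloor$, so that $N\rho\ge\sqrt{T/\delta}/16$.

Divide the first $3N\delta$ times into $N$ blocks of length $3\delta$. At least $\delta$ times remain, and we give them the uniform distribution. Let $\sigma$ be uniform on $\{0,1\}^N$.

For (i), give the middle third of block $k$ the distribution $F^H$ if $\sigma_k=1$, and give all other times the uniform distribution. These laws belong to $\mathcal P$, and $K=2\sum_k\sigma_k$. A correct $\hat K$ determines the parity of $\sum_k\sigma_k$.

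Omit the summaries whose law does not depend on $\sigma$. The mixtures over even and odd $\sigma$ then differ by the signed measure $2^{1-N}(P_0^{\otimes\delta}-P_H^{\otimes\delta})^{\otimes N}$. Their total variation distance is at most $(1-\rho)^N$. The average success probability is therefore at most $\frac12+\frac12e^{-N\rho}$.

For (ii), give the first $\delta+\sigma_k\ell$ times of block $k$ the uniform distribution, and the rest of the block the distribution $F^H$. These laws belong to $\mathcal P$ because $\ell\le\delta$. An estimate with $\hat K=K$ and error below $\ell/2$ determines $\sigma$.

The $N$ testing problems are independent, and each has Bayes error at least $\rho/2$. The average success probability is at most $(1-\rho/2)^N\le e^{-N\rho/2}$.

In both constructions, all jumps have size at least $2\kappa$.

**Step 2: general rules.** We reduce to blind rules by Ramsey's theorem: every finite colouring of the $n$-element subsets of $\mathbb N$ is constant on the $n$-element subsets of some infinite set. Reductions of this kind appear in Moran, Snir and Manber (1985) and, for distribution testing, in Diakonikolas, Kane and Nikishkin (2015).

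Fix $\gamma>0$. Partition the probability simplex on $\mathcal L$ into finitely many cells of total variation diameter at most $\gamma$. Colour an $n$-element set $y\subset\mathbb N$ by the cell containing $Q(y,\cdot)$. We obtain integers $s_1<s_2<\cdots$ and a law $Q_0$ on $\mathcal L$ such that
$$d_{\rm TV}\{Q(y,\cdot),Q_0\}\le\gamma$$
whenever $y$ consists of $n$ distinct $s_k$'s. The law $Q_0$ defines a blind rule of size $M$, which is spread if the original rule is.

Let $W_{t,i}$ follow either construction of Step 1 for $Q_0$. For an integer $v\ge1/\kappa$, put
$$\Phi(x)=s_{\lceil vx\rceil},\qquad Y_{t,i}=\Phi(W_{t,i}).$$
The jumps of $Y$ have size $\max_k|H(k/v)|\ge2\kappa-1/v\ge\kappa$. So the law of $Y$ lies in $\mathcal P$ and has the same change points as that of $W$.

A batch of $Y$ contains a tie with probability at most $n^2/v$. If it has no tie, its label can be coupled, with failure probability at most $\gamma$, to a label from $Q_0$ that is independent of $W$. Since $\Phi$ is monotone, the $Q$-summaries of $Y$ then equal the images under $\Phi$ of the $Q_0$-summaries of $W$, except with probability $T(\gamma+n^2/v)$.

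The bounds of Step 1 therefore hold for the original rule, up to this additive term. Let $\gamma\to0$ and $v\to\infty$. For spread rules, use the second part of Lemma 8 throughout. $\square$

### Proof of Corollary 4

By (1), $n_*\gtrsim n$ if and only if $M\gtrsim\log^2n+n\kappa$. For $M=1$, both conditions say that $n$ is bounded. If $n_*\gtrsim n$, then $\ell=O\{\log(nT)/(n\kappa^2)\}$ in Theorem 1, and eventually $\delta\ge4\ell$. This proves sufficiency.

Otherwise $n/n_*\to\infty$ along a subsequence. Along it, both $\delta$ and $\ell_0$ are of larger order than $\log(nT)/(n\kappa^2)\ge1$. Theorem 3(ii) with $\ell=\lfloor\min\{\delta,\ell_0\}\rfloor$ proves necessity. For spread rules, the same argument forces $n_{\rm sp}\gtrsim n$, and hence $M\gtrsim n^{1/3}+n\kappa$. $\square$
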